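# Penalty and smoothing functions that preserve unique solvability of conic linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix has the globally uniquely solvable (GUS) property on a cone if its linear complementarity problem has exactly one solution for every right-hand side. We determine, on every proper cone, the penalty functions whose equations have at most one solution for all such matrices. The functions are assumed to be $C^1$, and $C^3$ with nonsingular Hessian near at least one point. On each indecomposable factor of dimension greater than one, either the function is quadratic, or the factor is a symmetric cone and the function is its logarithmic barrier up to elementary changes. Hence a convergent scheme of such functions exists exactly on symmetric cones, and a finite-valued one exists exactly on simplicial cones.

For second-order cones of dimension at least three, we prove a dichotomy for monotone spectral schemes without any smoothness assumption. The Chen–Harker–Kanzow–Smale smoothing equations, their unsmoothed limit and their translates are uniquely solvable for every GUS matrix. Every other scheme, including every approximate lower order penalty equation, can have several solutions. For fixed parameters it is also PPAD-hard to solve, even on uniformly well-conditioned GUS matrices whose complementarity problems need only polynomially many Newton steps.

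**Keywords** Second-order cone · Symmetric cone · Linear complementarity problem · GUS property · Lower order penalty · Smoothing function

**Mathematics Subject Classification** 90C33 · 90C60 · 17C20

## 1 Introduction

We study the linear complementarity problem over a proper cone $\mathcal K\subset\mathbb R^n$, that is, a closed convex pointed cone with nonempty interior. Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, one seeks $x$ with
$$x\in\mathcal K,\qquad Ax-b\in\mathcal K^*,\qquad x^T(Ax-b)=0, \tag{1}$$
where $\mathcal K^*$ is the dual cone. The leading example is the second-order cone linear complementarity problem (SOCLCP), in which
$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r},\qquad \mathcal K^{m}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|x_2\|\le x_1\}. \tag{2}$$

Penalty, barrier and smoothing methods all replace (1) by a system of equations [2,3,11,15,22]. For the SOCLCP, Hao, Nguyen and Chen [14] use the approximate lower order penalty equations (LOPEs)
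$$Ax-\alpha\Phi^-(\mu,x)^\sigma=b,\qquad \alpha\ge1,\quad \mu>0,\quad \sigma\in(0,1]. \tag{3}$$
Here $\Phi^-(\mu,x)^\sigma$ applies $\phi^-(\mu,\cdot)^\sigma$ to the spectral values of $x$, and $\phi^-$ is a Chen–Mangasarian smoothing [3] of $[t]_-=\max\{0,-t\}$. One of the four smoothings compared in [14] is the Chen–Harker–Kanzow–Smale (CHKS) function
$$\phi_3^-(\mu,t)=\tfrac12\big(\sqrt{t^2+4\mu^2}-t\big).$$
The analysis in [14] requires $A$ to be positive definite. The choice of smoothing function is examined there by experiment, and weaker assumptions on $A$ are left as further work. We show that these two questions are closely linked.

The natural limit for weakening the assumption is the *GUS property*: problem (1) has exactly one solution for every $b$. If this solution is also Lipschitz in $b$, then $A$ is *Lipschitz GUS* [12]. On the orthant both classes consist of the P-matrices [7], and every separable convex penalty gives equations with at most one solution; see also [20]. On other symmetric cones, sufficient conditions such as the Cartesian P-property [5] and uniform nonsingularity [6] have been used. For a single second-order cone, the GUS property is characterized in [23] and a bisection method is given in [25].

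In this paper we ask which functions $f$ give the equation
$$Ax+\nabla f(x)=b \tag{4}$$
at most one solution for every GUS matrix. The results are as follows.

- Theorem 4.1 classifies these functions on every proper cone, provided $f$ is $C^1$, and $C^3$ with nonsingular Hessian near one point. Apart from one-dimensional factors and certain quadratics, only logarithmic barriers of symmetric cones occur.
- Theorem 4.2 deduces that a convergent sequence of such functions exists if and only if the cone is symmetric. The functions can be finite everywhere if and only if the cone is simplicial.
- Theorem 5.1 treats monotone spectral schemes, smooth or not, on cones (2) with some $n_i\ge3$. Up to translation, only the CHKS smoothing equation and problem (1) itself preserve uniqueness. The LOPEs (3) never do, even with $\phi_3^-$.
- Theorems 5.2 and 5.3 show that the same line divides easy from hard problems. When $\|A\|$ and the Lipschitz modulus of (1) are bounded, the CHKS equations are solved in polynomially many Newton steps. Every other fixed spectral scheme is PPAD-hard on such a class.

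The main step is Theorem 3.1, which constructs many GUS matrices that are not positive semidefinite on an arbitrary cone. These matrices force $\nabla f$ to respect the cone order in both directions.

Rigidity of order isomorphisms is a classical theme [24], and Walsh [21] proved that an open cone with an order antimorphism is symmetric. Self-scaled barriers [18] are also known to exist only on symmetric cones, where they have been classified [13,16]. In those results the order property or the self-scaling identities are hypotheses, imposed on the whole interior of the cone. Here they are derived from unique solvability, and $f$ may have any open convex domain. The Newton analysis in Sect. 5.2 follows the pattern of Burke and Xu [1] for P-matrices. For smoothing Newton methods in convex symmetric cone programming, see Dai et al. [8].

Section 2 collects preliminary facts, and Sect. 3 constructs the GUS matrices. Section 4 proves the classification. Section 5 treats second-order cones and complexity, and Sect. 6 concludes.

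Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm. We write $[z]_+$ for the projection of $z$ onto $\mathcal K$ and $[z]_-$ for the projection of $-z$ onto $\mathcal K^*$. The notation $H\succ0$ means that $H$ is symmetric and positive definite.

## 2 Preliminary results

Define
$$\mathcal C=\{(x,y)\in\mathcal K\times\mathcal K^*\mid x^Ty=0\},\qquad \mathcal D=\mathcal C-\mathcal C.$$
Every $(u,v)\in\mathcal D$ satisfies $u^Tv\le0$, and hence $\|u\|^2+\|v\|^2\le\|u-v\|^2$. By Moreau's decomposition, $z\mapsto([z]_+,[z]_-)$ is a bijection from $\mathbb R^n$ onto $\mathcal C$ with inverse $(x,y)\mapsto x-y$. Thus (1) is equivalent to
$$F_0(z):=A[z]_+-[z]_-=b.$$
We define the *modulus* of $A$ by
$$\kappa(A)=\sup_{z\ne z'}\frac{\|z-z'\|}{\|F_0(z)-F_0(z')\|}=\sup_{0\ne(u,v)\in\mathcal D}\frac{\|u-v\|}{\|Au-v\|}.$$

**Proposition 2.1**

(a) *$A$ is GUS if and only if $(u,Au)\notin\mathcal D$ for all $u\ne0$.*

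(b) *$A$ is Lipschitz GUS if and only if $\kappa(A)<\infty$. This holds if and only if $(u,Au)\notin\operatorname{cl}\mathcal D$ for all $u\neq0$.*

**Proof** The condition in (a) says that $F_0$ is injective. In that case the range of $F_0$ is open by invariance of domain. It is also a cone containing the origin, so it equals $\mathbb R^n$.

Since $x=[z]_+$ and $z=x-Ax+b$, the solution map is Lipschitz exactly when $F_0^{-1}$ is. The last equivalence follows from compactness of the set of unit vectors in $\operatorname{cl}\mathcal D$. □

For invertible $S$, the substitutions $\mathcal K\to S\mathcal K$, $A\to S^{-T}AS^{-1}$, $b\to S^{-T}b$ and $f\to f\circ S^{-1}$ transform (1) and (4) into equivalent problems. We use them freely. In particular, every proper cone may be written as a Cartesian product of *indecomposable* cones, which admit no further splitting as a direct sum. It is *simplicial* if all factors are one-dimensional.

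A proper cone is *symmetric* if it is self-dual for some inner product and its automorphism group $\operatorname{Aut}(\mathcal K)$ is transitive on its interior. Choose coordinates in which that inner product is the standard one. By the Koecher–Vinberg theorem, $\mathcal K$ is then the cone of squares of a Euclidean Jordan algebra with unit $e$, and the operators $L(w)h=w\circ h$ are symmetric. Put $P(w)=2L(w)^2-L(w^2)$. We need the following facts from [10, Chaps. II and III], where $a,w\in\operatorname{int}\mathcal K$.

- (J1) $P(w)\succ0$, $P(w)\mathcal K=\mathcal K$ and $P(w)^{-1}=P(w^{-1})$. Every $H\succ0$ in the identity component of $\operatorname{Aut}(\mathcal K)$ equals $P((He)^{1/2})$.
- (J2) $P(P(a)w)=P(a)P(w)P(a)$, $(P(a)w)^{-1}=P(a)^{-1}w^{-1}$, and $\det(P(a)x)=(\det a)^2\det x$.
- (J3) The derivative of $x\mapsto x^{-1}$ is $-P(x)^{-1}$. If $\mathcal K$ is indecomposable, the algebra is simple and $\nabla\log\det x$ is a fixed positive multiple of $x^{-1}$.

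The next identity is the familiar scaling-point formula of interior-point theory [18].

**Lemma 2.1** *If $\mathcal K$ is symmetric and $x,x'\in\operatorname{int}\mathcal K$, then $x^{-1}-x'^{-1}=-P(w)(x-x')$ for some $w\in\operatorname{int}\mathcal K$.*

**Proof** Put $a=x'^{-1/2}$ and $\xi=P(a)x$. By (J2),
$$x^{-1}-x'^{-1}=P(a)(\xi^{-1}-e)=-P(a)P(\xi^{-1/2})(\xi-e)=-P(a)P(\xi^{-1/2})P(a)(x-x').$$
Take $w=P(a)\xi^{-1/2}$. □

On $\mathcal K^m$ the spectral values of $z$ are $\lambda_{1,2}=z_1\mp\|z_2\|$, and $\det z=\lambda_1\lambda_2$. The spectral vectors are $u^{(1,2)}=\frac12(1,\mp z_2/\|z_2\|)$, with any unit direction if $z_2=0$. A scalar function $\psi$ induces the map $\Psi(z)=\psi(\lambda_1)u^{(1)}+\psi(\lambda_2)u^{(2)}$. On a product (2) it acts blockwise, and $\|e\|=\sqrt r$.

## 3 Interpolation by matrices with the GUS property

Equation (4) has two solutions $x\ne x'$ for some $b$ exactly when $A$ maps $x-x'$ to $\nabla f(x')-\nabla f(x)$. We therefore study the pairs $(u,v)$ such that $Au=v$ for some GUS matrix. We begin with pairs for which this is impossible.

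**Lemma 3.1** *If $H\succ0$ and $H\mathcal K=\mathcal K^*$, then $(u,-Hu)\in\mathcal D$ for every $u$.*

**Proof** The cone is self-dual for the inner product defined by $H$. Moreau's decomposition gives $u=p-p'$ with $p,p'\in\mathcal K$ and $p^THp'=0$. Then $(u,-Hu)=(p,Hp')-(p',Hp)$. □

On a symmetric cone and for $\mu\ge0$, define
$$\Phi_\mu(z)=\tfrac12\big((z^2+4\mu^2e)^{1/2}-z\big),\qquad F_\mu(z)=Az+(A-I)\Phi_\mu(z).$$
This agrees with $F_0$ at $\mu=0$. For $\mu>0$, the map $z\mapsto x=z+\Phi_\mu(z)$ is a bijection onto $\operatorname{int}\mathcal K$, and $\Phi_\mu(z)=\mu^2x^{-1}$. So the CHKS equation $F_\mu(z)=b$ is the barrier equation $Ax-\mu^2x^{-1}=b$. The spectral decomposition gives
$$\|\Phi_\mu(z)-\Phi_\nu(z)\|\le\|e\|\,|\mu-\nu|. \tag{5}$$

**Proposition 3.1** *Let $\mathcal K$ be symmetric and let $A$ be GUS. Then every $F_\mu$ is a bijection, and $F_\mu^{-1}(b)\to F_0^{-1}(b)$ as $\mu\to0^+$. If $\kappa(A)<\infty$, then*
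$$\|z-z'\|\le\kappa(A)\|F_\mu(z)-F_\mu(z')\|\quad\text{for all }z,z'\text{ and }\mu\ge0. \tag{6}$$

**Proof** Put $v=\Phi_\mu(z)-\Phi_\mu(z')$ and $u=z-z'+v$. Then $F_\mu(z)-F_\mu(z')=Au-v$. We have $(u,v)\in\mathcal D$, by definition if $\mu=0$ and by Lemmas 2.1 and 3.1 if $\mu>0$. This proves injectivity and (6).

The map $F_0$ is a homeomorphism of $\mathbb R^n$, and $\|F_\mu(z)-F_0(z)\|\le\|A-I\|\|e\|\mu$ by (5). Hence $F_\mu$ is proper, and its range is both open and closed. The same estimate gives $F_0(F_\mu^{-1}(b))\to b$. □

We now turn to pairs that can be realized.

**Theorem 3.1** *Let $\mathcal K$ be any proper cone. There is a Lipschitz GUS matrix $A$ with $Au=v$ in each of the following cases:*

(a) $u^Tv>0$;

(b) $v\in\operatorname{int}\mathcal K^*$ *and* $u\notin-\mathcal K$;

(c) $u\in\operatorname{int}\mathcal K$ *and* $v\notin-\mathcal K^*$.

**Proof** (a) The matrix $I-uu^T/\|u\|^2+vv^T/(u^Tv)$ is positive definite, so Proposition 2.1 applies. This case contains the other two when $n=1$. Assume from now on that $n\ge2$.

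(b) We construct $A^{-1}$. Since $u\notin-\mathcal K$, there is $q\in\operatorname{int}\mathcal K^*$, not parallel to $v$, with $q^Tu>0$. Scale $q$ down so that $p:=v-q\in\operatorname{int}\mathcal K^*$. Choose $w$ with
$$q^Tw=0,\qquad p^Tw>\max\{0,p^Tu\}.$$
Let $E=\operatorname{span}\{p,q\}$, and let $\Pi$ be the orthogonal projector onto $E^\perp$. Define $M_0$ by $M_0p=w$, $M_0q=u-w$ and $M_0\Pi=0$. Consider the open cone
$$W=\{y\in\operatorname{int}\mathcal K^*\mid q^TM_0y>0\}.$$
For $y=sp+tq\ne0$ we have
$$y^TM_0y=s^2\,p^Tw-st\,(p^Tw-p^Tu)+t^2\,q^Tu,\qquad q^TM_0y=t\,q^Tu.$$
If $st\le0$, the first expression is positive. If $st>0$, then $y\in W\cup(-W)$.

So on the compact set of unit vectors outside $W\cup(-W)$, the form $y^TM_0y$ is positive wherever $\Pi y=0$. For large $R$, the matrix $M=M_0+R\Pi$ therefore satisfies
$$y\ne0,\quad y^TMy\le0\quad\Longrightarrow\quad y\in W\cup(-W). \tag{7}$$
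Moreover $Mv=u$ and $q^TM=q^TM_0$. In particular $My\neq0$ on $W\cup(-W)$, so $M$ is nonsingular by (7).

Suppose that $(My,y)\in\operatorname{cl}\mathcal D$ with $y\ne0$. By (7) and $\mathcal D=-\mathcal D$, we may assume $y\in W$. Write $(My,y)$ as a limit of differences $(x_k,y_k)-(x_k',y_k')$ of points of $\mathcal C$. For large $k$ we have $y_k-y_k'\in\operatorname{int}\mathcal K^*$. Then $y_k\in\operatorname{int}\mathcal K^*$, which forces $x_k=0$. Thus $My=-\lim x_k'\in-\mathcal K$, contradicting $q^TMy>0$. By Proposition 2.1, $A=M^{-1}$ is Lipschitz GUS.

(c) Apply the construction in (b) to $\mathcal K^*$, with $u$ and $v$ interchanged. The inverse of the resulting matrix is Lipschitz GUS on $\mathcal K$ by Proposition 2.1, and it maps $u$ to $v$. □

Second-order cones also carry a simple explicit family of GUS matrices.

**Proposition 3.2** *Let $\rho>0$, and let $Q$ be an orthogonal matrix of order $m-1$ that does not have the eigenvalue $-1$. Then $\rho\operatorname{diag}(1,Q)$ is Lipschitz GUS on $\mathcal K^m$.*

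**Proof** Let $v=-P(w)u$ with $w\in\operatorname{int}\mathcal K^m$, and put $\tilde u=P(w^{1/2})u$. Then $-u^Tv=\|\tilde u\|^2\ge|\det\tilde u|$, and $\det u\det v=(\det\tilde u)^2$ by (J2). Hence
$$u^Tv\le-\sqrt{\det u\,\det v}. \tag{8}$$
By Lemma 2.1, this inequality holds for differences of points $(z+\Phi_\mu(z),\Phi_\mu(z))$ with the same $\mu>0$. Letting $\mu\to0^+$ extends it to $\mathcal D$, and then to $\operatorname{cl}\mathcal D$.

For $v=\rho(u_1,Qu_2)$ we have $\det v=\rho^2\det u$. So (8) gives $u_1^2+u_2^TQu_2\le u_1^2-\|u_2\|^2$. Thus $Qu_2=-u_2$, so $u_2=0$, and then $u_1=0$. Proposition 2.1 completes the proof. □

## 4 Classification of penalty functions that preserve uniqueness

We say that $f$ *preserves uniqueness* on $\mathcal K$ if (4) has at most one solution for every Lipschitz GUS matrix $A$ and every $b$. We use the following assumption.

**Assumption 4.1** The function $f$ is $C^1$ on an open convex set $U\subset\mathbb R^n$. In a neighborhood of at least one point, it is $C^3$ with nonsingular Hessian.

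No convexity, homogeneity, spectral structure or boundary behavior is required of $f$. Two types of function will appear.

- **(Q)** $f(x)=\frac12x^THx+$ an affine function, where $H\succ0$ and $H\mathcal K=\mathcal K^*$. The domain is $\mathbb R^n$.
- **(L)** $\mathcal K$ is symmetric, and $f(x)=-\tau\log\det(\epsilon(x-a))+$ an affine function, where $\tau>0$, $\epsilon=\pm1$ and $a\in\mathbb R^n$. The domain is $a+\epsilon\operatorname{int}\mathcal K$.

Let $\mathcal K$ be indecomposable and let $f_0$ be of either type. By Lemma 2.1 and (J3), any two points of its domain satisfy
$$\nabla f_0(x)-\nabla f_0(x')=H(x-x')\quad\text{for some }H\succ0\text{ with }H\mathcal K=\mathcal K^*. \tag{9}$$

**Proposition 4.1** *If $f$ preserves uniqueness, then for all $x,x'\in U$:*

(a) $(x-x')^T(\nabla f(x)-\nabla f(x'))\ge0$;

(b) $x-x'\in\operatorname{int}\mathcal K$ *implies* $\nabla f(x)-\nabla f(x')\in\mathcal K^*$;

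(c) $\nabla f(x)-\nabla f(x')\in\operatorname{int}\mathcal K^*$ *implies* $x-x'\in\mathcal K$.

*Wherever the Hessian $H$ of $f$ exists and is nonsingular, $H\succ0$ and $H\mathcal K=\mathcal K^*$.*

**Proof** If one of (a)–(c) fails, apply Theorem 3.1 to $u=x-x'$ and $v=\nabla f(x')-\nabla f(x)$. This gives a Lipschitz GUS matrix for which $x$ and $x'$ solve the same equation (4).

Difference quotients in (a), (b) and (c) give $H\succeq0$, $H(\operatorname{int}\mathcal K)\subset\mathcal K^*$ and $H^{-1}(\operatorname{int}\mathcal K^*)\subset\mathcal K$, respectively. □

So the cone is self-dual. The next lemma extracts homogeneity from the third derivative.

**Lemma 4.1** *Let $\mathcal K=\mathcal K^*$ be indecomposable. Let $B$ be a nonzero linear map from $\mathbb R^n$ to $\mathbb R^{n\times n}$ such that $y^TB(h)x$ is symmetric in $(h,x,y)$. If $\exp(B(h))\in\operatorname{Aut}(\mathcal K)$ for all $h$, then $\mathcal K$ is symmetric.*

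**Proof** Let $x,y\in\mathcal K$ be orthogonal. The function $t\mapsto y^T\exp(tB(h))x$ is nonnegative and vanishes at $0$. Hence $y^TB(h)x=0$ for all $h$, that is,
$$B(x)y=0. \tag{10}$$

Let $N=\{h\mid B(h)=0\}$. We claim that
$$\ker B(u)=N\quad\text{for all }u\in\operatorname{int}\mathcal K. \tag{11}$$
Since $B(u)h=B(h)u$, the kernel contains $N$. Conversely, if $B(h)u=0$, then the group $\exp(tB(h))$ fixes $u$. It thus preserves $(u-\mathcal K)\cap(\mathcal K-u)$, which is a bounded neighborhood of the origin. The group is therefore bounded, and the symmetric matrix $B(h)$ is zero.

Let $K'$ and $K''$ be the orthogonal projections of $\operatorname{int}\mathcal K$ onto $N^\perp$ and $N$. Suppose that $x\in\partial\mathcal K$ lies in $K'+K''$. Then there are $u,u'\in\operatorname{int}\mathcal K$ with $x-u\in N$ and $x-u'\in N^\perp$. Choose a nonzero $y\in\mathcal K$ orthogonal to $x$. By (10), $B(u)y=B(x)y=0$, so $y\in N$ by (11). But then $0=y^Tx=y^Tu'>0$.

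Thus the convex set $K'+K''$ contains $\operatorname{int}\mathcal K$ and misses $\partial\mathcal K$, so it equals $\operatorname{int}\mathcal K$. Since $\mathcal K$ is indecomposable and $B\ne0$, we obtain $N=\{0\}$.

By (11), the map $h\mapsto\exp(B(h))u$ now has an invertible derivative at $0$ for every $u\in\operatorname{int}\mathcal K$. All orbits of $\operatorname{Aut}(\mathcal K)$ in the connected set $\operatorname{int}\mathcal K$ are therefore open, and there is only one. □

**Proposition 4.2** *Let $\mathcal K$ be indecomposable with $n\ge2$. If $f$ satisfies Assumption 4.1 and preserves uniqueness, then on some nonempty open set $f$ agrees with a function of type (Q) or (L).*

**Proof** Work in a ball where $f$ is $C^3$ and $H(x)=\nabla^2f(x)$ is nonsingular. If $H$ is constant, Proposition 4.1 gives type (Q). Otherwise choose $x_0$ with $H'(x_0)\ne0$, and change variables so that $H(x_0)=I$. Then $\mathcal K=\mathcal K^*$, and $H(x)$ lies in the identity component of $\operatorname{Aut}(\mathcal K)$.

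Put $B(h)=H'(x_0)h$. The matrix $\exp(B(h))=\lim_{k}H(x_0+h/k)^k$ maps $\mathcal K$ into itself, and so does its inverse $\exp(B(-h))$. By Lemma 4.1, $\mathcal K$ is symmetric.

By (J1), $H(x)=P(s(x))^{-1}$ with the $C^1$ map $s(x)=(H(x)e)^{-1/2}$. We claim that $s'(x)$ is a multiple of $I$ at every point.

Fix a point $x$ and put $g=P(s(x)^{1/2})$. By (J2), replacing $f$ with $f\circ g$ replaces $s$ with $g^{-1}\circ s\circ g$. We may therefore assume $s(x)=e$. With $S=s'(x)$, we then have $H'(x)h=-2L(Sh)$. Symmetry of third derivatives gives
$$(Sh)\circ k=(Sk)\circ h\quad\text{for all }h,k.$$
Taking $k=e$ shows that $S=L(Se)$, which is symmetric. The identity also says that $L(k)S=L(Sk)$. So $L(k)S$ is symmetric, and $S$ commutes with every $L(k)$. The eigenspaces of $S$ are thus ideals of a simple algebra, which proves the claim.

Hence $s'(x)=c(x)I$. Each component $s_i$ depends only on $x_i$, and $c(x)=s_1'(x_1)=s_2'(x_2)$, so $c$ is constant. It is nonzero because $H'(x_0)\ne0$. Therefore $s(x)=c(x-a)\in\operatorname{int}\mathcal K$ for some $a$, and $H(x)=c^{-2}P(x-a)^{-1}$. By (J3), $f$ is of type (L). □

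The order relations carry this local description across regions where $f$ is not assumed to be smooth.

**Proposition 4.3** *Let $\mathcal K$ be indecomposable with $n\ge2$, and let $f\in C^1(U)$ preserve uniqueness, with $U$ open and convex. Suppose that $f$ agrees on a nonempty open set with a function $f_0$ of type (Q) or (L). Then $U$ lies in the domain of $f_0$, and $f=f_0$ on $U$.*

**Proof** Let $U_0$ be the domain of $f_0$. Let $\mathcal O$ be the interior of the set of points of $U\cap U_0$ where $\nabla f=\nabla f_0$. Suppose that $\mathcal O\ne U\cap U_0$. Then there is an open ball $\mathcal B\subset\mathcal O$ with a boundary point $\bar x\in(U\cap U_0)\setminus\mathcal O$. Let $m$ be the inner unit normal of $\mathcal B$ at $\bar x$.

By (9), $\nabla f_0$ is a homeomorphism onto an open set. So $\Theta=(\nabla f_0)^{-1}\circ\nabla f$ is defined and continuous near $\bar x$, with $\Theta(\bar x)=\bar x$. Since $\bar x\notin\mathcal O$, there are $x_k\to\bar x$ with $\delta_k=x_k-\Theta(x_k)\ne0$. We have $\delta_k\to0$, and we may assume $\delta_k/\|\delta_k\|\to\delta$.

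Let $x'\in\mathcal B$ and $\epsilon=\pm1$. By (9) and Proposition 4.1(b),(c), if $x'$ is interior to one of the sets $x_k+\epsilon\mathcal K$ and $\Theta(x_k)+\epsilon\mathcal K$, then it belongs to the other. Thus
$$\mathcal B\cap(x_k+\epsilon\mathcal K)=\mathcal B\cap(\Theta(x_k)+\epsilon\mathcal K). \tag{12}$$

Call $p\in\partial\mathcal K$ *smooth* if there is exactly one unit vector $c(p)\in\mathcal K^*$ orthogonal to $p$. Let $p$ be smooth with $m^Tp\ne0$. Take $\epsilon=\operatorname{sign}(m^Tp)$, and scale $p$ so that $\bar x+\epsilon p\in\mathcal B$. For large $k$, the point $x_k+\epsilon p$ lies in $\mathcal B$, so (12) gives $p+\epsilon\delta_k\in\partial\mathcal K$.

Choose unit vectors $c_k\in\mathcal K^*$ orthogonal to $p+\epsilon\delta_k$. Then $c_k\to c(p)$ and
$$\epsilon c_k^T\delta_k\le0\le\epsilon c(p)^T\delta_k.$$
Dividing by $\|\delta_k\|$ and passing to the limit yields $c(p)^T\delta=0$.

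By continuity, the same holds at every smooth point that is a limit of smooth points outside $m^\perp$. Smooth points are dense in $\partial\mathcal K$. So near any other smooth point $p$ the boundary lies in $m^\perp$, and $c(p)=\pm m$. Only one sign can occur, and after changing the sign of $m$ if necessary we take it to be $+$.

The cone $\mathcal K$ is the intersection of the half-spaces $\{z\mid c(p)^Tz\ge0\}$ over all smooth $p$ [19, Theorem 18.8]. Let $\mathcal K'$ be the intersection of those with $c(p)^T\delta=0$, so that $\mathcal K'+\mathbb R\delta=\mathcal K'$. As $\mathcal K$ is pointed, we must have $\mathcal K=\mathcal K'\cap\{z\mid m^Tz\ge0\}$ and $m^T\delta\ne0$. Then $\mathcal K$ is the direct sum of the ray through $(m^T\delta)\delta$ and the cone $\mathcal K'\cap m^\perp$. This contradicts indecomposability.

Hence $\nabla f=\nabla f_0$ on $U\cap U_0$. Finally, $\nabla f_0$ is unbounded at every boundary point of $U_0$, whereas $\nabla f$ is continuous on $U$. So $U\subset U_0$. □

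We can now state the classification.

**Theorem 4.1** *Let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_r$, where the $\mathcal K_i$ are indecomposable proper cones, and let $f$ satisfy Assumption 4.1. The following are equivalent.*

(a) *$f$ preserves uniqueness.*

(b) *Equation (4) has at most one solution for every GUS matrix $A$ and every $b$.*

(c) *$f(x)=\sum_if_i(x_i)$, where $f_i$ is defined on the projection $U_i$ of $U$ onto the $i$th block. The function $f_i$ is convex if $\dim\mathcal K_i=1$. Otherwise it is the restriction of a function of type (Q) or (L) for $\mathcal K_i$.*

**Proof** The set $\mathcal D$ is the product of the corresponding sets for the factors, and for a half-line it is $\{(u,v)\mid uv\le0\}$. So (c), (9) and Lemma 3.1 give $(x-x',\nabla f(x')-\nabla f(x))\in\mathcal D$ for all $x,x'\in U$. Proposition 2.1 then yields (b). Clearly (b) implies (a).

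Assume (a). Let $u=x-x'$ and $v=\nabla f(x')-\nabla f(x)$, with $u_i\neq0$. We claim that no Lipschitz GUS matrix $A_i$ on $\mathcal K_i$ satisfies $A_iu_i=v_i$. Otherwise define
$$(Ah)_i=A_ih_i,\qquad (Ah)_j=h_j+(v_j-u_j)\frac{u_i^Th_i}{\|u_i\|^2}\quad(j\ne i).$$
If $(h,Ah)\in\operatorname{cl}\mathcal D$, then $h_i=0$, and consequently $h_j=0$ for all $j$. So $A$ is Lipschitz GUS and $Au=v$, contrary to (a).

The claim and Theorem 3.1(a) give
$$(x_i-x_i')^T(\nabla_if(x)-\nabla_if(x'))\ge0\quad\text{for all }x,x'\in U.$$
If $x_i=x_i'$, replace $x_i$ by $x_i+th$ and let $t\to0^+$. Since $h$ is arbitrary, $\nabla_if(x)=\nabla_if(x')$.

Thus $\nabla_if$ depends only on $x_i$. It is locally a gradient on the convex set $U_i$, hence the gradient of a function $f_i$ there. After adjusting a constant, $f=\sum_if_i$. Each $f_i$ is convex and satisfies Assumption 4.1. By the claim, it preserves uniqueness on $\mathcal K_i$. Propositions 4.2 and 4.3 now give (c). □

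A penalty method uses a sequence of functions. Call $\{f_k\}$ *convergent* if, for every $b$, the equations $x+\nabla f_k(x)=b$ have solutions for all large $k$ that converge to $[b]_+$. This asks for convergence only in the case $A=I$.

**Theorem 4.2** *A proper cone admits a convergent sequence of functions that satisfy Assumption 4.1 and preserve uniqueness if and only if it is symmetric. It admits such a sequence with every domain equal to $\mathbb R^n$ if and only if it is simplicial.*

**Proof** On a symmetric cone, take $f_k$ with $\nabla f_k(x)=-k^{-2}x^{-1}$ in Jordan coordinates. By Proposition 3.1, the solutions converge for every GUS matrix, so the choice of coordinates is immaterial. On the orthant, take the classical quadratic penalty $f_k(x)=k\sum_i[x_i]_-^2$.

Conversely, let $\{f_k\}$ be such a sequence, and let $\mathcal K_1$ be an indecomposable factor of dimension $n_1\ge2$. Suppose that $\mathcal K_1$ is not symmetric, or that every domain is $\mathbb R^n$. By Theorem 4.1, the first summand of each $f_k$ is quadratic. So the pairs $(x_1,-\nabla_1f_k(x))$ lie in an affine subspace of dimension $n_1$.

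By convergence and Moreau's decomposition, every point of $\mathcal K_1\times\{0\}$ and of $\{0\}\times\mathcal K_1^*$ is a limit of such pairs as $k\to\infty$. These two sets together contain $2n_1+1$ affinely independent points, which is a contradiction. □

## 5 Spectral schemes on second-order cones and their complexity

From now on $\mathcal K$ has the form (2). We consider the equation
$$F_\psi(z):=Az+(A-I)\Psi(z)=b, \tag{13}$$
that is, $Ax-y=b$ with $x=z+\Psi(z)$ and $y=\Psi(z)$. No differentiability is assumed.

**Assumption 5.1** The function $\psi:\mathbb R\to\mathbb R$ is nonincreasing and $t+\psi(t)$ is nondecreasing. Moreover, $\psi(t)\to0$ as $t\to+\infty$, and $\psi(t)\to+\infty$ as $t\to-\infty$.

We say that $\psi$ is of *CHKS type* if $\psi(t)=\phi_3^-(\nu,t-a)$ for some $\nu\ge0$ and $a\in\mathbb R$. The case $\nu=a=0$ is the SOCLCP itself.

Assumption 5.1 covers two familiar families. The first consists of the Chen–Mangasarian smoothing equations, where
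$$\psi(t)=\phi^-(\mu,t)=\int\max\{\mu s-t,0\}\,d(s)\,ds$$
for a probability density $d$ with finite first moment.

The second consists of the LOPEs (3), including their unsmoothed form [15]. For these, put $g=\alpha\phi^-(\mu,\cdot)^\sigma$ and define $\psi$ by $\psi(t-g(t))=g(t)$. This $\psi$ is never of CHKS type, because $t+\psi(t)$ is not bounded below.

Expanding two points $z,z'$ in their spectral vectors, the corresponding pairs $(x,y)$ and $(x',y')$ satisfy
$$(x-x')^T(y-y')=\sum_{i,j}\big(u_z^{(i)}\big)^Tu_{z'}^{(j)}\,\big(\lambda_i+\psi(\lambda_i)-\lambda_j'-\psi(\lambda_j')\big)\big(\psi(\lambda_i)-\psi(\lambda_j')\big)\le0 \tag{14}$$
in each block. In particular, $x$ and $y$ are nonexpansive functions of $z$.

### 5.1 A dichotomy for unique solvability

Let $A_{\rho,\theta}=\rho\operatorname{diag}(1,R_\theta)$, where $R_\theta$ is the plane rotation by $\theta$. By Proposition 3.2, this matrix is Lipschitz GUS on $\mathcal K^3$ for $\rho>0$ and $0\le\theta<\pi$. The condition (15) below is related to Löwner's determinant condition for matrix monotone functions of order two [17].

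**Lemma 5.1** *Let $\psi$ satisfy Assumption 5.1 and not be of CHKS type. Then there are $z\in\mathbb R^3$, $\rho>0$ and $0<\theta_0<\theta_1<\pi$ such that $\Psi$ is differentiable at $z$, and $\det F_\psi'(z)$ is zero for $A=A_{\rho,\theta_0}$ and negative for $A=A_{\rho,\theta_1}$.*

**Proof** Let $t_1<t_2$ be points where $\psi$ is differentiable, and put
$$\omega_1=-\psi'(t_1),\qquad \omega_2=-\psi'(t_2),\qquad \omega_3=\frac{\psi(t_1)-\psi(t_2)}{t_2-t_1}.$$
These numbers lie in $[0,1]$. The map $\Psi$ is differentiable at $z=\frac12(t_1+t_2,\,t_2-t_1,\,0)$; see [4]. In the basis $(1,-1,0)$, $(1,1,0)$, $(0,0,1)$, we have $-\Psi'(z)=\Omega=\operatorname{diag}(\omega_1,\omega_2,\omega_3)$.

Now $F_\psi'(z)=A(I-\Omega)+\Omega$. Its determinant is positive for $A=A_{\rho,0}$. The matrix $A_{\rho,\pi}/\rho$ exchanges the first two basis vectors and negates the third. So for $A=A_{\rho,\pi}$ the determinant is
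$$\big(\omega_1\omega_2-\rho^2(1-\omega_1)(1-\omega_2)\big)\big(\omega_3-\rho(1-\omega_3)\big).$$
This is negative for some $\rho>0$ unless
$$\omega_1\omega_2(1-\omega_3)^2=(1-\omega_1)(1-\omega_2)\omega_3^2. \tag{15}$$
By continuity in $\theta$, it remains to show that (15), for all such $t_1,t_2$, forces CHKS type.

*Case 1: $\psi'$ takes only the values $0$ and $-1$.* By (15), $\psi$ is affine between any two points where the derivative has the same value. The limits in Assumption 5.1 then give $\psi(t)=[t-a]_-$ for some $a$.

*Case 2: $\psi'(t_0)\in(-1,0)$ for some $t_0$.* Every pair containing $t_0$ has $\omega_3\in(0,1)$. So (15) shows that $\omega=-\psi'$ lies in $(0,1)$ wherever it exists. Put $p(t)=t+\psi(t)$ and $s(t)=\sqrt{(1-\omega(t))/\omega(t)}$. Then (15) becomes
$$\psi(t_1)-\psi(t_2)=\frac{p(t_2)-p(t_1)}{s(t_1)s(t_2)}. \tag{16}$$
Summing (16) cyclically over three points shows that all points $(p(t),s(t))$ are collinear. Thus $s$ is an affine function of $p$.

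As $t\to+\infty$, we have $p\to+\infty$, $s>0$ and $\psi\to0$. So the slope is positive, and we may write $s=(p-a)/\nu$ with $\nu>0$. Letting $t_2\to+\infty$ in (16) gives $\psi(t)(t+\psi(t)-a)=\nu^2$ almost everywhere, and then everywhere by continuity. Since $\psi\geq0$, we get $\psi(t)=\phi_3^-(\nu,t-a)$. □

**Theorem 5.1** *Let $\mathcal K$ be given by (2) with some $n_i\ge3$, and let $\psi$ satisfy Assumption 5.1.*

(a) *If $\psi$ is of CHKS type, then (13) has exactly one solution for every GUS matrix $A$ and every $b$.*

(b) *Otherwise, (13) has more than one solution for some Lipschitz GUS matrix $A$ and some $b$.*

**Proof** (a) We have $F_\psi(z)=F_\nu(z-ae)+aAe$, so Proposition 3.1 applies.

(b) First let $\mathcal K=\mathcal K^3$ and take $A=A_{\rho,\theta_1}$. If $\psi$ is differentiable at $t$, then $F_\psi'(te)=(1-\omega)A+\omega I$ with $\omega=-\psi'(t)$. This matrix has positive determinant. By Lemma 5.1, the Jacobian determinant of $F_\psi$ therefore takes both signs. A continuous injective map of $\mathbb R^3$ has constant local degree, so $F_\psi$ is not injective.

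In general, extend $A$ by $\rho I$ on all remaining coordinates. The extension is Lipschitz GUS by Proposition 3.2, and padding the two solutions with zeros gives two points with the same image. □

**Remark 5.1** A Chen–Mangasarian function satisfies $\phi^-(\mu,\mu t)=\mu\phi^-(1,t)$. If it is not of CHKS type, Lemma 5.1 gives one Lipschitz GUS matrix whose smoothing Newton matrix is singular at $(\mu,\mu z)$ for every $\mu>0$. These points converge to the solution of the SOCLCP with $b=0$. For the CHKS function, (6) bounds the inverse of every Newton matrix by $\kappa(A)$.

The matrix in Theorem 5.1(b) depends on $\psi$. The following example uses a single matrix for all penalty parameters.

**Example 5.1** On $\mathcal K^3$, let $\sigma=1/2$ and
$$A=\begin{bmatrix}1&0&0\\0&-4/5&-3/5\\0&3/5&-4/5\end{bmatrix},\qquad b=\frac{\alpha^2}{16}\begin{bmatrix}-2.5\\1.6\\0\end{bmatrix}.$$
Rescaling $x$ by $\alpha^2/16$ reduces (3) to the case $\alpha=4$, with $\mu$ replaced by $16\mu/\alpha^2$.

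Consider first $\alpha=4$ without smoothing. For each value of $\|x_2\|$, the first equation in (3) determines $x_1$ continuously. The values $\|x_2\|=0.5,\ 1.34,\ 2.75$ give $x_1=-0.5,\ -0.1,\ 0.5$. At these points, the last two components of the left side of (3) have squared norm $2.65,\ 2.41,\ 3.3625$, respectively. At $x_2=0$ they vanish.

So the value $1.6^2=2.56$ is attained at least three times, and rotating $x_2$ gives three solutions. The inequalities involved are strict. Hence, for each smoothing function in [14], equation (3) has at least three solutions whenever $\mu/\alpha^2$ is sufficiently small.

### 5.2 An algorithm for the CHKS equations

Let $A$ be Lipschitz GUS and $\nu\ge0$. The following method solves $F_\nu(z)=b$, which is the SOCLCP when $\nu=0$.

**Algorithm 5.1**

*Step 0* Given $\varepsilon>0$ and $\beta\ge\max\{1,\kappa(A)(1+\|A-I\|)\}$, set $k=0$, $z^0=0$ and
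$$t_0=\max\{1,\nu,\|b\|\},\qquad d=\big((\nu+t_0)(A-I)e-b\big)/t_0.$$

*Step 1* If $4\beta\sqrt r\,t_k\le\varepsilon$, return $z^k$.

*Step 2* Set $t_{k+1}=\big(1-1/(12\beta^2\sqrt r)\big)t_k$. Obtain $z^{k+1}$ from $z^k$ by one Newton step for the equation $F_{\nu+t_{k+1}}(z)=b+t_{k+1}d$. Increase $k$ by one and go to Step 1.

**Theorem 5.2** *Algorithm 5.1 returns a point within distance $\varepsilon$ of $F_\nu^{-1}(b)$. It takes $O\big(\beta^2\sqrt r\log(2+\beta r t_0/\varepsilon)\big)$ Newton steps.*

**Proof** Let $\mu>0$ and $w(z)=(z^2+4\mu^2e)^{1/2}$. Differentiating $w^2=z^2+4\mu^2e$ twice gives
$$L(w)\,w''(h,h')=h\circ h'-(w'h)\circ(w'h').$$
We have $\|w'\|\le1$, $\|L(w)^{-1}\|\le1/(2\mu)$ and $\|h\circ h'\|\le\sqrt2\|h\|\|h'\|$. Hence $\|\Phi_\mu''\|\le1/\mu$. Together with (6), this shows that a Newton step at level $\mu$ turns an error $\delta$ into an error of at most $\beta\delta^2/(2\mu)$.

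Let $z(t)=F_{\nu+t}^{-1}(b+td)$, so that $z(t_0)=0$. Since $\|d\|\le2\sqrt r\|A-I\|+1$, inequalities (5) and (6) give
$$\|z(t)-z(t')\|\le3\beta\sqrt r\,|t-t'|.$$
If $\|z^k-z(t_k)\|\le t_k/(2\beta)$, then $\|z^k-z(t_{k+1})\|\le3t_k/(4\beta)\le t_{k+1}/\beta$. The Newton step then gives $\|z^{k+1}-z(t_{k+1})\|\le t_{k+1}/(2\beta)$.

By induction, $\|z^k-z(0)\|\le4\beta\sqrt r\,t_k$ for all $k$. The step count follows from the geometric decay of $t_k$. □

### 5.3 Hardness of all other spectral schemes

We reduce from the problem Pure-Circuit of Deligkas, Fearnley, Hollender and Melissourgos [9]. An instance consists of nodes, each the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to every node, subject to the following rules.

- A NOR gate has one or two inputs (with one input it is a NOT gate). Its output is $1$ if all inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

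The problem is PPAD-complete even when every node is the input of exactly one gate [9, Corollary 2.3].

The reduction needs two components. The first amplifies signals in (13) much more strongly than in the SOCLCP.

**Lemma 5.2** *Let $\psi$ satisfy Assumption 5.1 and not be of CHKS type. There are a rational matrix $A_0$, a rational vector $b^0$, rationals $\gamma\neq0$, $c$ and $\eta>0$, and indices $i,j$ with the following properties. On $\mathcal K^3$, equation (13) with $A=A_0$ has a unique solution for every $b$, and its $x$-part $S(b)$ is Lipschitz in $b$. Moreover $|\gamma|\kappa(A_0)\le1/8$, and*
$$\left|\frac\gamma\eta\big(S_i(b^0+\eta t\,\mathbf e_j)-c\big)-20t\right|<0.1\quad\text{for }|t|\le2, \tag{17}$$
*where $\mathbf e_j$ is the $j$th coordinate vector.*

**Proof** Let
$$m(A)=\inf_{z\ne z'}\frac{\|F_\psi(z)-F_\psi(z')\|}{\|z-z'\|}.$$
By (14), both $m(A)$ and $1/\kappa(A)$ are $1$-Lipschitz in $A$. Take $\rho$ and $\theta_0$ from Lemma 5.1. Then $m(A_{\rho,0})>0$ by (14), and $m(A_{\rho,\theta_0})=0$. By Proposition 3.2, $\kappa$ is at most some $\kappa_0$ on a bounded neighborhood of the arc $\{A_{\rho,\theta}\mid0\le\theta\le\theta_0\}$.

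This neighborhood contains rational matrices $A_0$ with $m(A_0)$ positive and arbitrarily small. For such a matrix, $F_\psi$ is a bi-Lipschitz bijection and $F_\psi^{-1}(b)=(I-A_0)S(b)+b$. So the Lipschitz constant of $S$ is finite and can be made arbitrarily large.

By Rademacher's theorem, we can choose $A_0$, $b^0$, $i$ and $j$ so that $\Lambda=\partial_jS_i(b^0)$ exists and $|\Lambda|>160\kappa_0$. Then (17) holds with $\gamma=20/\Lambda$, $c=S_i(b^0)$ and a small rational $\eta$. All inequalities are strict, so $b^0$, $\gamma$ and $c$ may be replaced by nearby rationals. □

The second component truncates signals. For $a>0$, consider the scalar equation $ax-y=t$ with $x=z+\psi(z)$ and $y=\psi(z)$. Both $ax$ and $-y$ are nondecreasing in $z$, and their sum has slope at least $\min\{a,1\}$. So the solution defines a nondecreasing $1$-Lipschitz function $\xi_a(t)=ax$.

**Lemma 5.3** *The function $\chi_a(t)=\xi_a(t)-\xi_a(t-1)$ takes values in $[0,1]$. As $a\to0^+$, it converges to $\min\{1,\max\{0,t\}\}$ uniformly on bounded sets.*

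**Proof** The first statement is immediate. For the second, it suffices to show that $\xi_a(t)\to\max\{0,t\}$ for each $t\ne0$.

If $t>0$, then $x\ge t/a\to+\infty$. Hence $y\to0$ and $\xi_a(t)=t+y\to t$. If $t<0$, choose $\bar z$ with $\psi(\bar z)=-t$ and put $\bar x=\bar z-t$. Then $\xi_a(t+a\bar x)=a\bar x$, so $|\xi_a(t)|\le2a|\bar x|\to0$. □

**Theorem 5.3** *Fix $\psi$ that satisfies Assumption 5.1 and is not of CHKS type. There are constants $\beta,\varepsilon>0$, depending only on $\psi$, for which the following problem is PPAD-hard.*

*The input is a product $\mathcal K$ of cones $\mathcal K^3$ and $\mathcal K^1$, together with rational $A$ and $b$ such that (13) is solvable and*
$$\kappa(A)(1+\|A-I\|)\le\beta,\qquad \|b\|_\infty\le\beta.$$
*The output is a rational vector within $\ell_\infty$-distance $\varepsilon$ of $z+\Psi(z)$, for some $z$ with $\|F_\psi(z)-b\|_\infty\le\varepsilon$.*

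**Proof** Take the data of Lemma 5.2. Choose a rational $a>0$ such that $\chi_a$ is within $0.01$ of its limit on $[-50,50]$.

*Construction.* For each node $k$ of a Pure-Circuit instance, introduce blocks $x_k\in\mathbb R^3$ and $x_k',x_k''\in\mathbb R$. Put
$$w_k=a(x_k'-x_k''),\qquad h_k=\frac\gamma\eta\big((x_k)_i-c\big).$$
If $k$ is the output of a NOR gate, let $\ell_k(w)$ be $\frac12$ minus the sum of $w_l$ over its inputs $l$. For the two outputs of a PURIFY gate with input $l$, let $\ell_k(w)$ be $w_l-\frac13$ and $w_l-\frac23$. Define $A$ and $b$ by writing the following system as $Ax-y=b$:
$$A_0x_k-y_k=b^0+\eta\,\ell_k(w)\mathbf e_j,\qquad ax_k'-y_k'=h_k,\qquad ax_k''-y_k''=h_k-1. \tag{18}$$
The entries of $A$ and $b$ come from a fixed finite set. Each row and column of $A$ has a bounded number of nonzero entries, so $\|A\|$ is bounded.

Given $w$, the first equations in (18) determine $h_k$ continuously, and the others return the value $\chi_a(h_k)$ for $w_k$. This defines a continuous self-map of the unit cube. By Brouwer's theorem, (13) is solvable.

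*The modulus.* Let $(u,v)\in\mathcal D$ and $\delta=\|Au-v\|$. Split $u$ into the vectors $X,X',X''$ formed by its three kinds of blocks, and put $W=a(X'-X'')$. The linear part of $\ell$ has at most two nonzero entries, equal to $\pm1$, in each row and column. Its norm is therefore at most $2$.

The definition of $\kappa(A_0)$ and the sign condition on the scalar blocks give
$$\|X\|\le\kappa(A_0)(2\eta\|W\|+\delta),\qquad a\|X'\|,\ a\|X''\|\le\frac{|\gamma|}\eta\|X\|+\delta.$$
Since $|\gamma|\kappa(A_0)\le1/8$, we obtain
$$\|W\|\le\tfrac12\|W\|+\Big(2+\frac1{4\eta}\Big)\delta.$$
So $\|u\|$ is at most a constant times $\delta$. The same is true of $\|u-v\|\le\|I-A\|\|u\|+\delta$. Thus $\kappa(A)$ is bounded independently of the instance.

*Decoding.* Suppose that (18) holds with residual at most $\varepsilon$. Then $|w_k-\chi_a(h_k)|\le2\varepsilon$. For a sufficiently small constant $\varepsilon$, it follows that $w_k\in[-0.01,1.01]$ and $|\ell_k(w)|\le2$. By (17) and the Lipschitz continuity of $S$, we also have $|h_k-20\ell_k(w)|\le0.2$. Consequently
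$$\ell_k(w)\ge0.1\ \Longrightarrow\ w_k\ge0.98,\qquad \ell_k(w)\le-0.1\ \Longrightarrow\ w_k\le0.02.$$

For small $\varepsilon$, the output vector gives $\tilde w$ with $\|\tilde w-w\|_\infty\le0.01$. Assign $0$ to node $k$ if $\tilde w_k\le0.1$, assign $1$ if $\tilde w_k\ge0.9$, and assign $\bot$ otherwise.

At a NOR gate, $\ell_k\ge0.28$ if all inputs are $0$, and $\ell_k\le-0.38$ if some input is $1$. At a PURIFY gate, the two values of $\ell_k$ differ by $1/3$, so one of them has absolute value at least $1/6$. Both are below $-0.1$ if the input is $0$, and both are above $0.1$ if the input is $1$. The assignment therefore solves the instance. □

**Remark 5.2** On the instances of Theorem 5.3, Algorithm 5.1 solves the SOCLCP itself to accuracy $\varepsilon'$ in $O(\sqrt r\log(2+r/\varepsilon'))$ Newton steps. The hardness is thus introduced entirely by the approximation.

The theorem applies to (3) for every fixed choice of $\phi^-$, $\alpha$, $\mu$ and $\sigma$, with constants that depend on this choice. It concerns the cost of solving the approximate equations, and it does not assert that their solutions are far from that of the SOCLCP.

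## 6 Conclusions

On the orthant, the shape of a separable convex penalty has no effect on uniqueness. Theorem 4.1 shows that this freedom belongs to one-dimensional factors alone. Under Assumption 4.1, the only nonquadratic functions that preserve uniqueness on any other indecomposable cone are logarithmic barriers, and they exist only when the cone is symmetric. Theorem 4.2 turns this into a characterization of symmetric cones by the behavior of penalty methods.

For second-order cones, positive definiteness in [14] cannot be relaxed to the GUS property without losing uniqueness of the LOPEs, whichever smoothing function or power is used. Among the schemes of Assumption 5.1, those of CHKS type are the only ones for which this relaxation is possible. Unless PPAD can be solved in polynomial time, they are also the only ones that remain tractable on GUS matrices of bounded norm and modulus.

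Three matters remain open. On general cones, we have not treated penalty terms that are not gradients. We also do not know whether the local smoothness in Assumption 4.1 can be replaced by the requirement that the range of $\nabla f$ have nonempty interior. Finally, the bound in Theorem 5.2 is polynomial in $\kappa(A)$ rather than in its logarithm, so it is not a polynomial-time bound for all GUS matrices.
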